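# Exactly unbiased estimation of the Weibull scale and quantiles for censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the reference prior, the Weibull shape has finite posterior moments of every positive order, while the scale has none. We ask whether the finite moments can be assembled into an exactly unbiased estimator of the scale, and show that they can. For complete, Type II or progressively Type II censored data with unknown shape, the scale and every quantile have an unbiased estimator if and only if at least two failures are observed. The estimator is an explicit series in the reciprocals of the posterior moments of the shape. It has finite moments of all orders and attains the Cramér–Rao bound asymptotically, uniformly over the censoring pattern. It is negative with superexponentially small probability. Negative values cannot be avoided: no nonnegative estimator is unbiased on any open set of parameters. We also settle the existence question for random censoring and for the reciprocal of the scale.

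## 1. Introduction

Life tests are commonly summarized through the Weibull model, with density

$$
f(x\mid\theta,\beta)=\beta\theta^{-\beta}x^{\beta-1}e^{-(x/\theta)^\beta},\qquad x>0,
$$

where the scale $\theta>0$ and the shape $\beta>0$ are unknown. The quantities usually reported have the form

$$
\xi=\theta e^{w/\beta},\qquad w\in\mathbb R \text{ fixed}.
$$

This is the quantile of order $1-\exp(-e^w)$, and $w=0$ gives the scale.

When $\beta$ is known, unbiased estimators of $\xi$ follow from Tate [1] and Harter and Moore [2]. When $\beta$ is unknown, there are unbiased estimators of $\log\xi$ and $1/\beta$ [3] and of $\beta$ [4]. For $\xi$ itself, the corrections known to us are approximate. They include the bootstrap [5] and expansions of the bias with remainder $O(n^{-2})$ [6]. Median unbiasedness, which is a different requirement, is treated in [7, 8]. The closest exact results are the series of Finney [9] for the lognormal model and its extension by Neyman and Scott [10]. These rely on the independence of the normal sample mean and variance, which has no Weibull counterpart.

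Ramos and Ramos [11] studied the posterior distribution under a class of priors containing the reference prior $1/(\theta\beta)$. They proved that the positive posterior moments of $\beta$ are finite, while those of $\theta$ and $1/\theta$ are infinite. Thus the scale cannot be estimated by its posterior mean. Can the moments that remain finite be combined into an estimator whose sampling mean is exactly $\theta$?

We answer this question for every power $\xi^k$, $k\ne0$. We construct an unbiased estimator, prove that it is asymptotically efficient, and determine when no unbiased estimator exists. The two mechanisms that make the posterior moments diverge in [11] reappear as the obstructions to nonnegative unbiased estimation. To our knowledge, neither the existence of an unbiased estimator of $\xi$ with unknown shape nor the impossibility of a nonnegative one has been established before.

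Section 2 defines the estimator and states the main theorems. Section 3 applies them to complete and randomly censored samples. Section 4 treats the parameter $1/\theta$, and Section 5 discusses the results. The theorems are proved in the appendices.

## 2. Unbiased estimator

Suppose that $n$ units are put on test and failures are observed at $x_1<\dots<x_m$. At the $i$th failure, $c_i-1$ surviving units are withdrawn at random, where the $c_i$ are fixed positive integers with sum $n$. This is progressive Type II censoring. It includes complete data ($m=n$) and ordinary Type II censoring ($c_1=\dots=c_{m-1}=1$). With $n_l=c_l+\dots+c_m$ and $K=n_1\cdots n_m$, the density of the sample $\boldsymbol x$ is

$$
K\beta^m\theta^{-m\beta}\Big(\prod_{i=1}^m x_i^{\beta-1}\Big)e^{-G},\qquad G=\sum_{i=1}^m c_i(x_i/\theta)^\beta. \tag{1}
$$

Put

$$
h=\sum_{i=1}^m\log\frac{x_m}{x_i},\qquad L(\beta)=\log\sum_{i=1}^m c_i\Big(\frac{x_i}{x_m}\Big)^\beta\in[0,\log n].
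$$

Let $m\geq2$. Under the prior $1/(\theta\beta)$, changing variables from $\theta$ to $G$ shows that $G$ and $\beta$ are independent a posteriori, with

$$
G\sim\operatorname{Gamma}(m,1),\qquad \pi(\beta\mid\boldsymbol x)\propto\beta^{m-2}e^{-h\beta-mL(\beta)}. \tag{2}
$$

For $j=0,1,\dots$, write

$$
M_j=E[\beta^j\mid\boldsymbol x],\qquad E_j f=\frac{E[\beta^jf(\beta)\mid\boldsymbol x]}{M_j}.
$$

Consider the entire function

$$
g(t)=e^{wt}\frac{\Gamma(m)}{\Gamma(m+t)}=\sum_{j\ge0}\gamma_jt^j,
$$

and define

$$
b_0=1,\qquad b_j=\gamma_j-\sum_{i<j}b_i\,\frac{E_i[(-L)^{j-i}]}{(j-i)!}. \tag{3}
$$

The proposed estimator of $\xi^k$ is

$$
T_k=x_m^k\sum_{j=0}^\infty\frac{b_j\,k^j}{M_j}. \tag{4}
$$

Each term requires only one-dimensional integrals with respect to (2).

Throughout, $k\neq0$ is real, $z=k/\beta$ is evaluated at the true shape, and $\psi=\Gamma'/\Gamma$. We also use

$$
\Lambda=1+|w|+\log n,\qquad A=\big(h^{-1}\log(x_m/x_i)\big)_{i\le m}.
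$$

The statistic $A$ is the ancillary configuration. An estimator is *unbiased on a set* if it is integrable with mean $\xi^k$ at every $(\theta,\beta)$ in that set. The next three theorems are proved in Appendices B, C and D.

**Theorem 2.1.** *Let $m\ge2$. Then:*

*(i) The series (4) converges absolutely for every sample, and $T_k(c\boldsymbol x)=c^kT_k(\boldsymbol x)$ for $c>0$.*

*(ii) If $r$ is a positive integer and $m\beta+rk>0$, then $E|T_k|^r<\infty$.*

*(iii) If $m\beta+k>0$, then $E[T_k\mid A]=\xi^k$, and hence $E[T_k]=\xi^k$.*

**Theorem 2.2.** *Let $\mathrm{CR}$ be the Cramér–Rao bound for $\xi^k$ in model (1), with both parameters unknown. There is a constant $C$, depending only on $z$, such that the following hold for every $w$ and every design with $\sqrt m\ge C\Lambda^2$:*

*(i) $\operatorname{Var}(T_k)\le\big(1+C\Lambda^2/\sqrt m\big)\,\mathrm{CR}$.*

*(ii) $P(T_k\le0)\le\exp\{-m^{3/2}/(C\Lambda)\}$.*

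For fixed $w$, the estimator is therefore asymptotically efficient whenever $m/\log^4n\to\infty$. This allows any withdrawal pattern, and the proportion of observed failures may tend to zero.

**Theorem 2.3.** *Let $O$ be a nonempty open set of values of $(\theta,\beta)$. Then:*

*(i) If $m=1$, or if $O$ contains a point with $m\beta+k\le0$, no estimator of $\xi^k$ is unbiased on $O$.*

*(ii) For every $m$, no nonnegative estimator of $\xi^k$ is unbiased on $O$.*

**Corollary 2.4.** *The scale, or any given quantile, has an estimator that is unbiased on the whole parameter space if and only if $m\ge2$. It can then be chosen with finite moments of all orders. Every such estimator is negative with positive probability at every parameter value.*

*Proof.* Take $k=1$ in Theorems 2.1 and 2.3, and note that the densities (1) have the same null sets. ∎

## 3. Applications

We begin with complete data.

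**Proposition 3.1.** *For complete samples of size $n\ge2$, the estimator $T_1$ is unbiased for $\xi$. As $n\to\infty$,*

$$
\operatorname{Var}(T_1)\le\frac{\xi^2}{n\beta^2}\Big(1+\frac{6(w-\psi(2))^2}{\pi^2}\Big)\Big(1+O\Big(\frac{\log^2n}{\sqrt n}\Big)\Big).
$$

*Proof.* Apply Theorems 2.1 and 2.2. In formula (C.6) for $\mathrm{CR}$ we have $a_1=\psi(2)$ and $1+\kappa=1+\psi'(2)=\pi^2/6$. ∎

For the scale, the leading term is approximately $1.109\,\theta^2/(n\beta^2)$, the asymptotic variance of the maximum likelihood estimator.

As an illustration, take $n=m=2$ and $w=0$, so that $h=\log(x_2/x_1)$. The posterior density of $v=\beta h$ is $2e^{-v}/(1+e^{-v})^2$. Hence $hM_1=2\log2$, $h^2M_2=\pi^2/3$, $b_1\approx-0.1159$ and $b_2\approx-0.3183$. With rounded coefficients,

$$
T_1=x_2\,(1-0.0836\,h-0.0967\,h^2+\cdots).
$$

We next consider random censoring, the sampling scheme of [11]. Let $X_1,\dots,X_n$ be the lifetimes, with $n\ge2$. Let $Y_1,\dots,Y_n$ be independent censoring times, independent of the lifetimes, with known common survival function $H(t)=P(Y_i\ge t)$. The data are $t_i=\min(X_i,Y_i)$ and $\mathbf 1\{X_i\le Y_i\}$.

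**Proposition 3.2.** *Under random censoring:*

*(i) If $H(t)>0$ for all $t$, then $\xi^k$ has an estimator that is unbiased on $\{n\beta+k>0\}$.*

*(ii) If $Y_1$ is bounded, as in Type I censoring, no estimator is unbiased on a nonempty open set.*

*(iii) For every $H$, no nonnegative estimator is unbiased on a nonempty open set.*

*(iv) If $k>0$, an estimator that is unbiased everywhere has infinite variance at each $(\theta,\beta)$ with $E\exp\{(Y_1/\theta)^\beta\}<\infty$.*

*Proof.* (i) Let $T_k$ be the complete-data estimator. The inverse probability weighted statistic $T_k\prod_i[\mathbf 1\{X_i\le Y_i\}/H(X_i)]$ is observable. Its weight is nonnegative and has conditional mean one given the lifetimes, so Theorem 2.1 applies.

(ii) Choose a point of the open set at which $z$ is not an integer. Keep $\beta$ fixed, put $\lambda=\theta^{-\beta}$, and let $\lambda_0$ be its value at that point. If $\ell$ failures are observed, the likelihood ratio is

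$$
Q_\lambda=(\lambda/\lambda_0)^\ell\exp\Big\{-(\lambda-\lambda_0)\sum_it_i^\beta\Big\}.
$$

This is entire in $\lambda$ and bounded on compact sets, uniformly in the data. Thus the mean of an integrable estimator is entire in $\lambda$. The function $\xi^k=e^{wz}\lambda^{-z}$ has no entire extension.

(iii) The conditional mean of such an estimator given the ordered lifetimes does not depend on the parameters. It would contradict Theorem 2.3(ii) with $m=n$.

(iv) Let $\lambda_0$ correspond to the point in question. For $\lambda\le\lambda_0$,

$$
E_{\lambda_0}Q_\lambda^2=E_\lambda Q_\lambda\le\big(Ee^{\lambda_0Y_1^\beta}\big)^n.
$$

By the Cauchy–Schwarz inequality, finite variance at $\lambda_0$ would keep $\lambda^{-z}$ bounded as $\lambda\to0$, which is false. ∎

## 4. Other parametrization

The main parametrization in [11] uses $\eta=1/\theta$. The posterior means of $\theta$ and $\eta$ are both infinite, but the two parameters behave differently for unbiased estimation.

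**Corollary 4.1.** *In model (1) with $m\ge2$, the parameter $\eta$ has an unbiased estimator on a nonempty open set $O$ if and only if $O\subset\{\beta>1/m\}$. One such estimator is $T_{-1}$ with $w=0$, and its variance is finite for $\beta>2/m$.*

*Proof.* Take $k=-1$ and $w=0$ in Theorems 2.1 and 2.3(i). ∎

Two failures thus suffice to estimate $\theta$ without bias on the whole parameter space. No fixed number of failures suffices for $\eta$.

## 5. Discussion

The link with the infinite posterior moments is explicit. By (2),

$$
E[\theta^{-k}\mid\beta,\boldsymbol x]=x_m^{-k}e^{-kL(\beta)/\beta}\,\frac{\Gamma(m+k/\beta)}{\Gamma(m)}\qquad\text{if } m\beta+k>0.
$$

The gamma factor has a pole when $k<0$. When $k>0$, it grows faster than exponentially in $1/\beta$. These are the two causes of divergence found in [11]. An unbiased estimator has to cancel this same factor, and Appendix D shows that a nonnegative estimator cannot do so, even locally. In particular, no positivity-preserving correction of the maximum likelihood estimator or of a posterior median removes the bias on an open set.

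Once negative values are allowed, the bias can be removed exactly, with no first-order loss of efficiency. Proposition 3.2(iv) shows that this efficiency result cannot extend to random censoring in general. We have not optimized the constants in Theorem 2.2, and we do not claim that $T_k$ has minimum variance for fixed $m$.

## Appendix A - Preliminaries

In Appendices A–C we assume $m\ge2$. Put $Z_i=(x_i/\theta)^\beta$ and $Z_0=0$. By (1), the spacings $\varepsilon_l=n_l(Z_l-Z_{l-1})$ are independent standard exponential variables with sum $G$.

The first proposition is Fisher's conditioning identity [12], used for Weibull intervals in [13, 14].

**Proposition A.1.** *The sampling law of $(G,\beta h)$ given $A$ equals its posterior law given $\boldsymbol x$.*

*Proof.* Write $v=\beta h$ and $L(\beta)=L_A(v)$, where $L_A(v)=\log\sum_ic_ie^{-vA_i}$. Passing from $(\log x_i)_{i\le m}$ to $(\log x_m,h,A)$ gives a Jacobian proportional to $h^{m-2}$. Since $G=(x_m/\theta)^\beta e^{L_A(v)}$, the joint density of $(G,v,A)$ is proportional to

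$$
G^{m-1}e^{-G}\,v^{m-2}e^{-v-mL_A(v)}.
$$

This agrees with (2). ∎

It follows that $h^jM_j$ and $b_j$ depend only on $A$. Moreover, $\beta^j/M_j$, $L(\beta)$, $\beta L'(\beta)$ and $\beta^2L''(\beta)$ are functions of $(A,\beta h)$. Conditional sampling expectations involving these quantities and $G$ may therefore be computed from (2), with $z$ held fixed.

**Proposition A.2.** *The function $L$ is convex and decreasing, and*

$$
|L(s)-L(t)|\le(\log n)\min\{1,|\log(s/t)|\}.
$$

*Proof.* The first two properties follow by differentiation. The weights $q_i=c_i(x_i/x_m)^\beta e^{-L(\beta)}$ sum to one, so Jensen's inequality gives

$$
0\le-\beta L'(\beta)=\sum_iq_i\log(c_i/q_i)-L(\beta)\le\log n.
$$

Together with $0\le L\le\log n$, this proves the bound. ∎

**Proposition A.3.** *Let $p_j=m-1+j$, $V=\beta/M_1$ and $D_j=\log\beta-E_j\log\beta$. For every sample:*

*(i) $E_jD_j^2\le2/p_j$. If $p_j\ge2$ and $0\le s\le p_j/2$, then $E_je^{s|D_j|}\le2e^{2s^2/p_j}$.*

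*(ii) $M_1^j\le M_j$, and $M_{rj}\le r^{rj}M_j^r$ for integers $r\ge1$.*

*(iii) $|E_j\log V|\le(j+1)/p_0$, and $E_je^{sV}\le(1-s/p_0)^{-p_j}$ for $0\le s<p_0$.*

*Proof.* We use the reverse Lyapunov inequality ([15]; see [16, Corollary 3.2]). It states that, for a log-concave density $f$ on $(0,\infty)$, the function $p\mapsto\Gamma(p)^{-1}\int_0^\infty t^{p-1}f(t)\,dt$ is log-concave on $[1,\infty)$.

Let $I(p)=\int_0^\infty\beta^{p-1}e^{-h\beta-mL(\beta)}d\beta$. Then $\chi=\log(I/\Gamma)$ is concave on $[1,\infty)$, and so

$$
0\le(\log I)''(p)\le\psi'(p)\le2/p\qquad(p\ge1).
$$

Under $E_j$, the cumulant generating function of $\log\beta$ is $\log I(p_j+s)-\log I(p_j)$. This gives (i).

The first bound in (ii) is Jensen's inequality. For the second, let $(p)_j=\Gamma(p+j)/\Gamma(p)$. Concavity of $\chi$ gives $M_{rj}/(p_0)_{rj}\le\{M_j/(p_0)_j\}^r$, and $(p_0)_{rj}\le r^{rj}(p_0)_j^r$.

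For (iii), both $E_j\log\beta$ and $\log M_1$ are values of $(\log I)'$ on $[p_0,p_{j+1}]$. They differ by at most $\psi(p_{j+1})-\psi(p_0)\le(j+1)/p_0$. Finally,

$$
\chi(p_j+r)-\chi(p_j)\le r\{\chi(p_1)-\chi(p_0)\}=r\log(M_1/p_0).
$$

Thus $E_jV^r\le(p_j)_r/p_0^r$, and summing the exponential series completes the proof. ∎

For a formal power series $f=\sum_jf_jt^j$ and $\rho>0$, let $[f]_\rho=\sum_j|f_j|\rho^j$. The next result averages the classical Abel–Gontcharoff expansion [17] over independent nodes.

**Proposition A.4.** *Let $\omega_0,\omega_1,\dots$ be independent bounded random variables. Suppose that $\sum_jb_jt^jEe^{t\omega_j}=f(t)$ as formal power series. Then*

$$
|b_j|\le\rho^{-j}[f]_\rho\,Ee^{\rho W_j},
$$

*where $W_0=0$ and $W_j=|\omega_0|+\sum_{i=1}^{j-1}|\omega_i-\omega_{i-1}|$ for $j\geq 1$.*

*Proof.* Define $P_0=1$ and

$$
P_r(y;u_0,\dots,u_{r-1})=\int_{u_0}^yP_{r-1}(s;u_1,\dots,u_{r-1})\,ds.
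$$

Induction, using $|s-u_1|\le|s-u_0|+|u_0-u_1|$, gives Gontcharoff's bound

$$
|P_r|\le\frac1{r!}\Big(|y-u_0|+\sum_{i=1}^{r-1}|u_i-u_{i-1}|\Big)^r.
$$

Repeated integration gives $q(y)=\sum_rq^{(r)}(u_r)P_r(y;u_0,\dots,u_{r-1})$ for every polynomial $q$. Applied to the monomials at $y=0$, this is the formal identity

$$
1=\sum_rP_r(0;u_0,\dots,u_{r-1})\,t^re^{tu_r}.
$$

Use the nodes $\omega_l,\omega_{l+1},\dots$, multiply by $f_lt^l$, sum over $l$, and take expectations coefficientwise. The equations determining the $b_j$ are triangular, so independence yields

$$
b_j=\sum_{l\le j}f_l\,E\,P_{j-l}(0;\omega_l,\dots,\omega_{j-1}).
$$

Since $|\omega_l|\le|\omega_0|+\sum_{i=1}^l|\omega_i-\omega_{i-1}|$, each polynomial is bounded in absolute value by $W_j^{j-l}/(j-l)!\le\rho^{l-j}e^{\rho W_j}$. ∎

## Appendix B - Proof of Theorem 2.1

Recursion (3) is equivalent to the formal identity

$$
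\sum_{j\ge0}b_jt^jE_je^{-tL}=g(t). \tag{B.1}
$$

The product formula for the gamma function gives

$$
g(t)=e^{(w-\psi(m))t}g_*(t),\qquad g_*(t)=\prod_{i\ge0}\Big(1+\frac t{m+i}\Big)e^{-t/(m+i)}.
$$

Since $|(1+u)e^{-u}|\le e^{|u|^2/2}$ for complex $u$, we have $|g_*(t)|\le e^{|t|^2/m}$. Cauchy's estimate on $|t|=2\rho$, together with $0<\psi(m)<\log n$, gives

$$
[g_*]_\rho\le2e^{4\rho^2/m},\qquad [g]_\rho\le2e^{\rho\Lambda+4\rho^2/m}.
$$

Take independent $\omega_i$, each distributed as $-L(\beta)$ under $E_i$, and put $u_i=-L(\exp E_i\log\beta)$. The $u_i$ increase with $i$ and lie in $[-\log n,0]$. Hence

$$
W_j\le2\Lambda+2\sum_{i<j}|\omega_i-u_i|.
$$

Propositions A.2 and A.4 now give, for every $\rho>0$,

$$
|b_j|\le2\rho^{-j}e^{3\rho\Lambda+4\rho^2/m}\prod_{i<j}E_i\exp\big(2\rho\Lambda\min\{1,|D_i|\}\big). \tag{B.2}
$$

*Proof of item (i).* For $s\geq0$ and $y\in[0,1]$ we have $e^{sy}\le1+e^sy$. By Proposition A.3(i), the $i$th factor in (B.2) is at most $1+e^{2\rho\Lambda}\sqrt{2/(i+1)}$. The product is therefore at most $\exp(3e^{2\rho\Lambda}\sqrt j)$. Since $\rho$ is arbitrary,

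$$
\sup_{\boldsymbol x}\sum_j|b_j|\rho^j<\infty\qquad\text{for every }\rho>0. \tag{B.3}
$$

As $M_j\ge M_1^j$, the series (4) converges absolutely. Equivariance holds because $h$ and $L$ are unchanged by rescaling the data.

*Proof of item (ii).* From $(x_m/\theta)^\beta=Ge^{-L(\beta)}$ we obtain

$$
\frac{T_k}{\xi^k}=e^{-wz}G^ze^{-zL(\beta)}\sum_jb_jz^j\frac{\beta^j}{M_j}. \tag{B.4}
$$

Condition on $A$, and apply Minkowski's inequality with Propositions A.1 and A.3(ii). Writing $\|\cdot\|_r$ for the $L^r$ norm under the sampling law, we get

$$
\|T_k/\xi^k\|_r\le e^{|z|\Lambda}\,\|G^z\|_r\,\sup_{\boldsymbol x}\sum_j|b_j|(r|z|)^j. \tag{B.5}
$$

This is finite when $m+rz>0$.

*Proof of item (iii).* By (B.3) and $0\le L\le\log n$, the left side of (B.1) converges locally uniformly on $\mathbb C$. Thus (B.1) is an identity of entire functions. The estimate leading to (B.5), with $r=1$, justifies termwise integration in (B.4). Therefore

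$$
E[T_k/\xi^k\mid A]=e^{-wz}\frac{\Gamma(m+z)}{\Gamma(m)}\sum_jb_jz^jE_je^{-zL}=1.\qquad\blacksquare
$$

## Appendix C - Proof of Theorem 2.2

Here $C$ may change from line to line and depends only on $z$. We may assume that $\sqrt m/\Lambda^2$ exceeds any fixed constant of this kind. In particular, $m\ge18$.

We compare $T_k$ with $\hat\xi^{\,k}$, where $\hat\xi=x_m\exp(b_1/M_1)$. By (3), $b_1=w-\psi(m)+E_0L$, so $|b_1|\le\Lambda$. Define

$$
N(\beta)=b_1(V-1)-L(\beta)+E_0L.
$$

Then $E_0N=0$, and

$$
U:=\beta\log(\hat\xi/\xi)=\log G-\psi(m)+N(\beta).
$$

**Step 1: exponential moments.** Let $0\le j\le\sqrt m$. Items (i) and (iii) of Proposition A.3 give $E_je^{\sqrt m|\log V|}\le C$, and item (iii) gives

$$
E_je^{\sqrt m(V-1)}\le e^{-\sqrt m}(1-\sqrt m/p_0)^{-p_j}\le C.
$$

Since $|V-1|\le\max\{V-1,|\log V|\}$, also $E_je^{\sqrt m|V-1|}\le C$. By Proposition A.2,

$$
|N|\le\Lambda\big(|V-1|+|\log V|+E_0|\log V|\big).
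$$

The Cauchy–Schwarz inequality gives $E_je^{\sqrt m|N|/(2\Lambda)}\le C$. By Jensen's inequality, there is an absolute constant $c\in(0,1)$ such that

$$
E_je^{\rho|N|}\le\tfrac32\quad(0\le j\le\sqrt m),\qquad \rho:=c\sqrt m/\Lambda. \tag{C.1}
$$

The argument for Proposition A.3(i) also gives $Ee^{\rho|\log G-\psi(m)|}\le2e^{2\rho^2/m}$. Hence, by Proposition A.1,

$$
Ee^{\rho|U|}\le C. \tag{C.2}
$$

**Step 2: a deterministic comparison.** Put

$$
F(s)=\sum_j\frac{b_js^j}{M_j},\qquad \tilde F(s)=e^{-sb_1/M_1}F(s)=\sum_j\frac{\tilde b_js^j}{M_j},
$$

so that $T_k=\hat\xi^{\,k}\tilde F(k)$, $\tilde b_0=1$ and $\tilde b_1=0$. As a formal identity in $t$, (B.1) reads $E_0[F(t\beta)e^{-tL(\beta)}]=g(t)$. Since $b_1V-L=N+w-\psi(m)$, it becomes

$$
\sum_j\tilde b_jt^jE_je^{tN}=g_*(t).
$$

Comparing coefficients up to order $\sqrt m$ and using (C.1), we find

$$
\sum_{j\le\sqrt m}|\tilde b_j|\rho^j\le[g_*]_\rho+\frac12\sum_{j\le\sqrt m}|\tilde b_j|\rho^j.
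$$

Thus $|\tilde b_j|/M_j\le C(\rho M_1)^{-j}$ for $j\le\sqrt m$.

For larger $j$ we use (B.2). Since $2\rho\Lambda\le2\sqrt m\le p_i/2$, Proposition A.3(i) bounds each factor by an absolute constant $C_1\ge1$. Hence

$$
|b_j|\le e^{C\sqrt m}(C_1/\rho)^j\qquad(j\ge0). \tag{C.3}
$$

It follows that $|\tilde F(s)|\le e^{C\sqrt m}$ on the circle $|s|=\rho M_1/(2C_1)$. For $j>\sqrt m$, Cauchy's estimate gives $|\tilde b_j|/M_j\le\{C/(\rho M_1)\}^j$.

Combining the two ranges, there is a constant $C_2$ such that $|\tilde b_jk^j|/M_j\le\epsilon^j$ for all $j\ge2$, where $\epsilon=C_2|z|\Lambda V/\sqrt m$. Consequently,

$$
\big|T_k/\hat\xi^{\,k}-1\big|\le2\epsilon^2\qquad\text{whenever }\epsilon\le\tfrac12. \tag{C.4}
$$

**Step 3: proof of item (ii), and linearization.** Propositions A.1 and A.3(iii) give $P(V>t)\le2^{p_0}e^{-p_0t/2}$. Since $\sqrt m/\Lambda$ is large,

$$
P(\epsilon>\tfrac12)\le\exp\{-m^{3/2}/(C\Lambda)\}\le e^{-m}.
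$$

By (C.4), $T_k>0$ when $\epsilon\le\frac12$. This proves item (ii).

Next, (B.5) and (C.3) give $\|T_k/\xi^k\|_4\le e^{C\sqrt m}$. Also $\|V\|_8\le8$ by Proposition A.3(ii), and $(\hat\xi/\xi)^k=e^{zU}$. Using (C.2) and (C.4),

$$
\begin{aligned}
\|T_k/\xi^k-1-zU\|_2
&\le\|e^{zU}-1-zU\|_2+2\|\epsilon^2e^{zU}\|_2\\
&\quad+\big(\|T_k/\xi^k\|_4+\|e^{zU}\|_4\big)e^{-m/4}\\
&\le C\Lambda^2/m.
\end{aligned} \tag{C.5}
$$

**Step 4: the information bound.** For $r=1,2$, set

$$
f_r=\sum_ic_iZ_i\log^rZ_i,\qquad a_r=Ef_r/m,\qquad \bar a_r=f_r/G.
$$

Put $\kappa=a_2-a_1^2$ and $\bar\kappa=\bar a_2-\bar a_1^2$. Both are nonnegative by the Cauchy–Schwarz inequality.

Reparametrize the model by $(\alpha,v)$, so that $\log Z_i$ is replaced by $v\log Z_i-\alpha$ and the true value is $(0,1)$. The log-likelihood is, up to a constant,

$$
m\log v+\sum_i(v\log Z_i-\alpha)-e^{-\alpha}\sum_ic_iZ_i^v.
$$

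At $(0,1)$, the information matrix is $m\begin{pmatrix}1&-a_1\\-a_1&1+a_2\end{pmatrix}$ and the gradient of $\log\xi$ is $(1,-w)/\beta$. Therefore

$$
\mathrm{CR}=\frac{z^2\xi^{2k}}m(1+\sigma^2),\qquad \sigma=\frac{|w-a_1|}{\sqrt{1+\kappa}}. \tag{C.6}
$$

We now show that $\bar a_1$ and $\bar\kappa$ concentrate. For independent standard exponential variables, the Poincaré inequality states that $\operatorname{Var}f\le4E|\nabla f|^2$ [19]. Applying it to $f$ and to $(f-Ef)^2$ gives $\|f-Ef\|_4\le5\,\||\nabla f|\|_4$ for $f\in L^4$.

Let $B=1+\max_i|\log Z_i|$. Since $\varepsilon_1/n\le Z_i\le G$, we have $\|B\|_{16}\le C\Lambda$. Since $Z_i=\sum_{l\le i}\varepsilon_l/n_l$,

$$
\Big|\frac{\partial f_r}{\partial\varepsilon_l}\Big|=\Big|\frac1{n_l}\sum_{i\ge l}c_i\big(\log^rZ_i+r\log^{r-1}Z_i\big)\Big|\le B^r.
$$

Hence $\|f_r-Ef_r\|_4\le C\Lambda^r\sqrt m$. Moreover, $|\bar a_r|\le B^r$, $\|G-m\|_8\le C\sqrt m$, and

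$$
m(\bar a_r-a_r)=f_r-Ef_r-\bar a_r(G-m).
$$

By Hölder's inequality,

$$
\|\bar a_r-a_r\|_4\le C\Lambda^r/\sqrt m,\qquad \|\bar\kappa-\kappa\|_2\le C\Lambda^2/\sqrt m. \tag{C.7}
$$

**Step 5: proof of item (i).** For a density proportional to $e^{-\Psi}$ on an interval, with $\Psi''>0$, the Brascamp–Lieb inequality [18] states that $\operatorname{Var}f\le E[(f')^2/\Psi'']$. For the density of $\beta$ in (2),

$$
\Psi''(\beta)\ge(m-2)\{1+\beta^2L''(\beta)\}/\beta^2.
$$

At the true parameter, differentiation gives $\beta^2L''(\beta)=\bar\kappa$ and $\beta N'(\beta)=U+w-\bar a_1$. Apply the inequality to $N$ and average over $A$, using Proposition A.1. This yields

$$
EU^2\le\psi'(m)+\frac1{m-2}\,E\,\frac{(U+w-\bar a_1)^2}{1+\bar\kappa}.
$$

By (C.2), $\|U\|_2\le C\Lambda/\sqrt m$. Also $(1+\kappa)/(1+\bar\kappa)\le1+|\bar\kappa-\kappa|$. Hence (C.7) gives

$$
\Big\|\frac{U+w-\bar a_1}{\sqrt{1+\bar\kappa}}\Big\|_2\le\frac{C\Lambda}{\sqrt m}+\sigma\Big(1+\frac{C\Lambda^2}{\sqrt m}\Big).
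$$

Since $\psi'(m)\le m^{-1}+m^{-2}$, we conclude that

$$
EU^2\le\frac{1+\sigma^2}m\Big(1+\frac{C\Lambda^2}{\sqrt m}\Big).
$$

Together with (C.5) and (C.6), this proves item (i). ∎

## Appendix D - Proof of Theorem 2.3

Suppose that $\delta$ is unbiased on $O$. Fix a shape $\beta$ occurring in $O$, and put $\lambda=\theta^{-\beta}$. Let $\tau$ be the image of $\delta(\boldsymbol x)K\beta^m\prod_ix_i^{\beta-1}\,d\boldsymbol x$ under the map $\boldsymbol x\mapsto\sum_ic_ix_i^\beta=x_m^\beta e^{L(\beta)}$. By (1),

$$
\int_{(0,\infty)}e^{-\lambda s}\,\tau(ds)=e^{wz}\lambda^{-m-z}
$$

for $\lambda$ in an open interval, with absolute convergence. By analyticity, the identity holds for all larger $\lambda$. Its left side tends to zero as $\lambda\to\infty$, so $m+z>0$. Uniqueness of Laplace transforms then gives

$$
\tau(ds)=\frac{e^{wz}s^{m+z-1}}{\Gamma(m+z)}\,ds. \tag{D.1}
$$

*Proof of item (i).* We have just shown that $m\beta+k>0$ throughout $O$. If $m=1$, then (D.1) says that

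$$
\delta(x_1)=\frac{e^{wz}n^z}{\Gamma(1+z)}\,x_1^k\qquad\text{almost everywhere}.
$$

The coefficient is a nonconstant entire function of $z$. The equality therefore cannot hold for an interval of values of $\beta$.

*Proof of item (ii).* Suppose also that $\delta\ge0$. Integrate $s^{-m-z}\operatorname{sech}(\beta^{-1}\log s)$ against both sides of (D.1). For $\beta$ in an open interval, this gives

$$
J(\beta):=\int e^{-\beta h}\phi_{\boldsymbol x}(\beta)\,\nu(d\boldsymbol x)=\frac{\pi\beta^{1-m}e^{wk/\beta}}{K\,\Gamma(m+k/\beta)}=:R(\beta), \tag{D.2}
$$

where

$$
\nu(d\boldsymbol x)=\frac{\delta(\boldsymbol x)\,d\boldsymbol x}{x_m^k\cosh(\log x_m)\prod_ix_i},\qquad
\phi_{\boldsymbol x}(\beta)=\frac{e^{-(m+k/\beta)L(\beta)}}{\cosh\frac{L(\beta)}\beta+\tanh(\log x_m)\sinh\frac{L(\beta)}\beta}.
$$

The measure $\nu$ is nonnegative, nonzero and free of $\beta$. For real $\beta>0$, the denominator of $\phi_{\boldsymbol x}$ lies between $n^{-1/\beta}$ and $n^{1/\beta}$. Thus

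$$
n^{-m-(|k|+1)/\beta}\le\phi_{\boldsymbol x}(\beta)\le n^{(|k|+1)/\beta}. \tag{D.3}
$$

We first show that, on some complex disc around any $\beta_0>0$, the functions $\phi_{\boldsymbol x}$ are holomorphic and bounded uniformly in $\boldsymbol x$. The sum $\sum_ic_i(x_i/x_m)^\beta$ lies in $[1,n]$ at $\beta_0$, and its derivative is bounded in modulus by $n/\operatorname{Re}\beta$. On a sufficiently small disc, independent of $\boldsymbol x$, the function $L$ is therefore holomorphic and uniformly close to $L(\beta_0)$. The denominator of $\phi_{\boldsymbol x}$ then stays uniformly away from zero, as required.

Let

$$
\beta_*=\inf\Big\{\beta>0:\int e^{-\beta h}\,d\nu<\infty\Big\}.
$$

By (D.3), the interval on which (D.2) holds lies in $(\beta_*,\infty)$. The function $J$ is analytic on $(\beta_*,\infty)$, and $R$ is analytic on $(0,\infty)$. Hence $J=R$ on $(\beta_*,\infty)$.

We claim that $\beta_*=0$. The argument adapts Landau's theorem on Laplace transforms of positive measures [20, Chapter II]. Suppose that $\beta_*>0$. By Cauchy's estimate and (D.3), there are $\rho>0$ and $C<\infty$ such that, for all $\beta\in(\beta_*,\beta_*+\rho)$, all $j\geq0$ and all $\boldsymbol x$,

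$$
\phi_{\boldsymbol x}(\beta)\ge1/C,\qquad |\phi_{\boldsymbol x}^{(j)}(\beta)|\le Cj!\,\rho^{-j},\qquad |R^{(j)}(\beta)|\le Cj!\,\rho^{-j}.
$$

Put $\alpha_j=(\rho^j/j!)\int h^je^{-\beta h}\,d\nu$, which is finite. Differentiate $J=R$ a total of $j$ times, and isolate the term in which every derivative falls on $e^{-\beta h}$. This gives

$$
\alpha_j\le C^2\Big(1+\sum_{i<j}\alpha_i\Big),
$$

so $\alpha_j\le C^2(1+C^2)^j$. With $t=\rho/\{2(1+C^2)\}$, it follows that

$$
\int e^{-(\beta-t)h}\,d\nu=\sum_j\alpha_j(t/\rho)^j<\infty.
$$

The number $t$ does not depend on $\beta$. Choosing $\beta<\beta_*+t$ contradicts the definition of $\beta_*$, and the claim follows.

Thus $J=R$ on $(0,\infty)$. If $k<0$, then $R(-k/m)=0$ while $J(-k/m)>0$, a contradiction. If $k>0$, then (D.3) gives

$$
J(\beta)\ge n^{-m-(k+1)/\beta}\int e^{-h}\,d\nu\qquad(0<\beta\le1),
$$

so $\beta\log J(\beta)$ is bounded below as $\beta\to0$. By Stirling's formula, $\beta\log R(\beta)\to-\infty$. This contradiction completes the proof. ∎
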